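# How Far beyond Isoperimetry Does the Action Reach? Geometric Interpolation from a Typical Center

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Tao and Chen bound the cost of estimating a normalizing constant by the action of the geometric interpolation, which multiplies the target by a Gaussian factor and then gradually removes it. Their bound assumes no isoperimetry, but it depends on where the factor is centered. We ask whether a target with a bottleneck can have small action at a *typical* center, meaning one drawn from the target. The answer is governed by the spectrum of the factor. Let $n$ be the largest number of its eigenvalues within a polynomial ratio of one another. For every smooth target, we prove that action $A$ at typical centers implies a weak Poincaré inequality with constant $O(6^nA)$, up to a lower-order term. We also prove that a loss $e^{\Omega(n)}$ is unavoidable for every spectrum. In particular, the usual spherical factor admits a target on which Langevin diffusion needs time $e^{\Omega(d)}$, while the Jarzynski estimator needs only polynomial time from all but an exponentially small fraction of centers. Finally, we give $d$ polynomially conditioned factors for which no single target can exhibit this gap.

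## 1 Introduction

Let $\pi\propto e^{-V}$ be a density on $\mathbb R^d$ with normalizing constant $Z$. The Jarzynski equality (JE) and annealed importance sampling estimate $Z$ by following a curve of distributions that ends at $\pi$. Guo, Tao and Chen (2026, Thm. 2) showed that JE reaches relative error $\varepsilon$ in time $32\mathcal A/\varepsilon^2$, where $\mathcal A$ is the Wasserstein action of the curve. This can be polynomial even when $\pi$ has an exponentially narrow bottleneck.

Their oracle complexity bound uses the geometric interpolation $\pi(x)e^{-\lambda\|x-c\|^2/2}$, where the center $c$ is any stationary point of $V$. The choice of $c$ matters a great deal. Their example of exponential action is a mixture of two Gaussians, centered at a mode. The same mixture, centered at the stationary point between the modes, has polynomial action. This raises the question of whether the action can go beyond isoperimetry without a finely tuned center.

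**Contributions.**

**1.** In Sec. 3 we prove that the reciprocal of the action, as a function of the center, is the weight in a Poincaré-type inequality for $\pi$. The constant is $25\cdot6^n$, where $n$ is an effective multiplicity of the spectrum of the Gaussian factor. For well-separated eigenvalues it is dimension-free.

**2.** In Sec. 4 we show, for every spectrum, that the exponent has the right order. To our knowledge, this is the first target with an exponential bottleneck whose geometric interpolation has polynomial action from almost every center.

**3.** In Sec. 5 we show that polynomial action for $d$ explicit, polynomially conditioned factors rules out a bottleneck, with only a polynomial loss.

**Related Works.**

**I. From isoperimetry to action.** Poincaré inequalities along a curve bound its action (Guo et al., 2025; Chemseddine et al., 2025; Chen and Liu, 2026). Huang et al. (2025) analyze annealing under weak Poincaré inequalities. He et al. (2026) show, in discrete spaces, that these inequalities bound a *weak action*. We study the converse implication.

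**II. Lower bounds on the action.** Exponential lower bounds are known for particular mixtures and reference measures (Guo et al., 2026, Prop. 1; Chemseddine et al., 2025; Chen and Liu, 2026, Cor. 2.2). Our bounds apply to every smooth target. They start from the same test-function estimate as Chen and Liu's Lemma 2.1.

**III. Techniques.** We view the curves from all centers as a multicommodity flow (Sinclair, 1992). Chen et al. (2025) use transport flows and successive conditioning to prove Poincaré inequalities for discrete chains. Our congestion bound includes a covering argument from kernel regression (Devroye and Krzyżak, 1989). Our example combines classical Riesz products with the device of hiding structure at high frequency, familiar from Diakonikolas et al. (2017).

**Notations and Definitions.** We write $\mu(g)=\int g\,d\mu$, $\mathcal E_\mu(g)=\mu(\|\nabla g\|^2)$, $\|x\|_\Lambda^2=x^{\mathrm T}\Lambda x$ and $\operatorname{osc}g=\sup g-\inf g$. A *test function* is a bounded $C^1$ function with bounded gradient. We set
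$$\|f\|_{-1,\mu}=\sup\{\operatorname{Cov}_\mu(f,g):g\text{ a test function},\ \mathcal E_\mu(g)\le1\}.$$
Constants hidden in $\lesssim$, $O$ and $\Omega$ are universal. The symbol $2\pi$ always denotes the number.

## 2 Preliminaries and Problem Setting

**Assumption 1.** $V\in C^2$, $-\beta I\preceq\nabla^2V\preceq\beta I$, and $m^2:=\pi(\|\cdot\|^2)<\infty$.

Integration by parts and Cauchy–Schwarz give the standard bounds
$$\pi(\|\nabla V\|^2)\le\beta d,\qquad \pi(\|\cdot-c\|^2)\ge d/\beta\quad\text{for all }c.\tag{1}$$

For $\Lambda\succeq0$, let $\pi^{c,\Lambda}\propto\pi\exp(-\frac12\|\cdot-c\|_\Lambda^2)$. A *shape* is a matrix $Q\succeq I$. A *schedule* is a strictly decreasing $C^1$ function $\lambda$ on $[0,1]$ with $\lambda(0)\ge2\beta$ and $\lambda(1)=0$. The **geometric interpolation** and its **action** are
$$\pi^c_\theta=\pi^{c,\lambda(\theta)Q},\qquad \mathcal A(c)=\int_0^1|\dot\pi^c|_\theta^2\,d\theta .$$
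Here $|\dot\pi^c|_\theta$ is the $W_2$ metric derivative, and $\mathcal A(c)=\infty$ if the curve is not absolutely continuous. Guo et al. (2026) take $Q=I$.

**Lemma 1.** With $f=\frac12\|\cdot-c\|_Q^2$, we have $\mathcal A(c)=\int_0^1\lambda'(\theta)^2\|f\|^2_{-1,\pi^c_\theta}\,d\theta$. For every test function $g$ and $\theta_0<\theta_1$,
$$|\pi^c_{\theta_1}(g)-\pi^c_{\theta_0}(g)|^2\le\mathcal A(c)\int_{\theta_0}^{\theta_1}\mathcal E_{\pi^c_\theta}(g)\,d\theta.\tag{2}$$

*Proof.* We have $\frac{d}{d\theta}\pi_\theta^c(g)=-\lambda'(\theta)\operatorname{Cov}_{\pi^c_\theta}(f,g)$. By the Riesz representation theorem, the least $L^2$ norm of a vector field generating this variation is $|\lambda'|\,\|f\|_{-1,\pi^c_\theta}$. That least norm is the metric derivative (Ambrosio et al., 2008, Thm. 8.3.1). Cauchy–Schwarz gives (2). ∎

The following observation, proved in App. A.1, shows how fragile a small action can be.

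**Proposition 1.** Let $Q=I$ and suppose $\pi$ has a finite fourth moment. If $g$ is a test function with $|g|\le1$ and $\pi(g)=0$, then
$$\mathcal A(c)\ge\frac{\pi(gf)^4}{4e\,\pi(f^2)^2\,\mathcal E_\pi(g)},\qquad f=\tfrac12\|\cdot-c\|^2 .$$

The quantity $\pi(gf)$ is affine in $c$. So if the two sides of a bottleneck have different means, the good centers in a bounded region lie in a thin slab.

**Example 1.** Let $\pi=\frac12\mathcal N(0,1)+\frac12\mathcal N(M,1)$ with $M$ large. At $c=M/2$ the action is polynomial in $M$ (Guo et al., 2025, Ex. 2). Take $g$ odd about $M/2$ and equal to $\pm1$ at distance at least one from it. Then Prop. 1 gives $\mathcal A(c)\gtrsim|c-M/2|^4M^{-4}e^{M^2/9}$ for $|c|\le2M$.

A center drawn from $\pi$ models one that is well placed, for example by data, but not tuned.

> **Aim:** Given a shape $Q$, determine how much smaller than the Poincaré constant of $\pi$ the action $\mathcal A(c)$ can be for most $c\sim\pi$.

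## 3 Analysis of the Action at a Typical Center

Define the **effective multiplicity** $n(Q,\kappa)$ as the largest number of eigenvalues of $Q$ in an interval $(a,\kappa a)$, $a>0$. Also set
$$\mathcal A_0(c)=\frac{32d}{\beta}+\frac{16\|\nabla V(c)\|^2}{\beta^2},\qquad\text{so that}\quad\pi(\mathcal A_0)\le\frac{48d}\beta .$$

**Theorem 1.** Under Assump. 1, fix any shape $Q$, schedule and $R>0$, and let $n=n(Q,\beta dR^2)$. Every test function satisfies
$$\int_{\|c\|\le R}\frac{(g(c)-\pi(g))^2}{\mathcal A(c)+\mathcal A_0(c)}\,\pi(dc)\le25\cdot6^n\,\mathcal E_\pi(g).$$

**Corollary 1.** Let $\zeta\in(0,\frac14)$ and $n=n(Q,\beta dm^2/\zeta)$.

(a) If $\mathcal A(c)\le A$ with probability at least $1-\zeta$ over $c\sim\pi$, then every test function satisfies
$$\operatorname{Var}_\pi g\le25\cdot6^n\Big(A+\frac{48d}{\beta\zeta}\Big)\mathcal E_\pi(g)+3\zeta(\operatorname{osc}g)^2 .$$

(b) If a test function has $\pi(g)=0$ and $\pi(|g|=1)\ge1-\zeta$, then with probability at least $1-4\zeta$ over $c\sim\pi$,
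$$\mathcal A(c)\ge\frac{\zeta}{25\cdot6^n\,\mathcal E_\pi(g)}-\frac{48d}{\beta\zeta}.$$

*Proof.* Take $R^2=m^2/\zeta$. The events $\{\|c\|>R\}$ and $\{\mathcal A_0>48d/(\beta\zeta)\}$ each have probability at most $\zeta$. For (a), bound $(g-\pi(g))^2$ by $(\operatorname{osc}g)^2$ on these events and on $\{\mathcal A>A\}$, and use Thm. 1 elsewhere. For (b), apply Markov's inequality to the integrand in Thm. 1. ∎

For $Q=\operatorname{diag}(1,\kappa,\dots,\kappa^{d-1})$ with $\kappa=\beta dm^2/\zeta$, we have $n=1$. In any dimension, a balanced bottleneck then forces a large action at most centers, whatever symmetries the target has.

**Sketch of Proof.** Extend each curve to $\lambda=\infty$, so that it carries $\delta_c$ to $\pi$. By (2), it suffices to compare the average of $\pi^{c,\Lambda}$ over $c\sim\pi$ with $\pi$. Very stiff directions copy a coordinate of $c$, and very loose directions resample it from its conditional law. Both operations preserve $\pi$. Only the $n$ intermediate directions distort it, each by a constant factor. See App. A.

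**Remark 1.** The weak action of He et al. (2026) allows a total-variation amount $\epsilon$ of the motion to remain unrouted. This adds $\epsilon\operatorname{osc}g$ to the square root of (2). Hence Thm. 1 also holds for the continuous analogue of weak action, with numerator $(|g(c)-\pi(g)|-\epsilon\operatorname{osc}g)_+^2$.

## 4 A Bottleneck That Annealing Avoids from Almost Every Center

The factor $6^n$ comes from a covering argument, but some exponential factor is necessary.

**Theorem 2.** There are universal constants $\gamma,C>0$ with the following property. Let $Q$ be any shape on $\mathbb R^d$, let $\kappa>1$, and suppose $n=n(Q,\kappa)\ge C$. Then there are a schedule and a target with $\beta=2$ and $m^2\le\kappa d^C$ such that:

(i) Some test function has $|g|\le1$, $\pi(g)=0$, $\pi(|g|=1)\ge1-e^{-\gamma n}$ and $\mathcal E_\pi(g)\le e^{-\gamma n}$.

(ii) $\mathcal A(c)\le\kappa d^C\log^2(1+4\|Q\|)$ for every $c$ within distance $\gamma\sqrt n$ of a set of $\pi$-mass at least $1-e^{-\gamma n}$.

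For $Q=I$ one may take $\kappa=2$, $n=d$ and $\lambda(\theta)=2\beta(1-\theta)$.

When $\kappa\ge d$, we have $n(Q,\kappa d^{O(1)})\lesssim n(Q,\kappa)$. So the exponents in Thms. 1 and 2 agree up to a constant.

Consider $Q=I$. If $P_t$ is the Langevin semigroup, then $\pi(gP_tg)\ge\pi(g^2)-t\mathcal E_\pi(g)$. Langevin diffusion therefore needs time $e^{\Omega(d)}$ to mix, even from the warm start $(1+g)\pi$. In contrast, (ii) and the JE bound quoted in Sec. 1 give an estimate of $Z$ in time $d^{O(1)}/\varepsilon^2$.

**Sketch of Proof.** The full proof is in App. B.

**(I)** Three coordinates carry a Gaussian that is cut in two by a helicoidal wall. Each side is well connected. The sides wind around each other so quickly that a weak Gaussian factor leaves their weights essentially equal, which evades Prop. 1.

**(II)** The other coordinates act as a thermometer. Their density oscillates at every dyadic scale. A Gaussian factor centered at a typical point favors the crests at its own scale, and this shifts an empirical average by a constant.

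**(III)** The wall is switched off whenever one of these averages is shifted. Under $\pi$ this has probability $e^{-\Omega(d)}$. Along the curve it has overwhelming probability, until the factor is so weak that no mass needs to cross.

## 5 Polynomially Conditioned Factors

By Thm. 2, each polynomially conditioned shape has a target with an exponential gap. However, no single target works for all such shapes. For $\delta\in(0,1)$ and $1\le i\le d$, put
$$\kappa=\frac{\beta m^2d^2}{\delta^3},\qquad Q_i=\operatorname{diag}(\kappa^2I_{i-1},\,\kappa,\,I_{d-i}).$$

**Theorem 3.** Under Assump. 1, suppose that each $Q_i$ has a schedule for which $\pi(\mathcal A>A)\le\delta$. Then every test function satisfies
$$\pi(|g-\pi(g)|)\le9d\big(\sqrt A+\beta^{-1/2}\big)\sqrt{\mathcal E_\pi(g)}+10d\delta\operatorname{osc}g .$$

Taking $\delta=1/(100d)$, a balanced bottleneck with small energy $\mathcal E_\pi(g)$ forces $A+1/\beta\gtrsim1/(d^2\mathcal E_\pi(g))$. The proof, in App. C, uses only the part of the $i$-th curve along which coordinate $i$ is released.

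## 6 Conclusion, Limitations, and Future Directions

At a typical center, the action can improve on isoperimetry by a factor $e^{\Theta(n)}$ and no more, up to polynomial terms. Spherical factors allow the largest improvement, and well-separated eigenvalues allow none.

Our lower bounds concern the action, with a schedule fixed before the center is drawn. They limit the guarantees that the action provides, and they are not lower bounds on the running time of JE. We do not determine the best base of the exponential. We also leave open whether a target with an exponential bottleneck can have polynomial action for $Q=I$ at *every* center of polynomial norm.

## A Proofs for Secs. 2 and 3

### A.1 Proof of Prop. 1

Let $\lambda_*=|\pi(gf)|/\pi(f^2)$. By Cauchy–Schwarz and (1), $\lambda_*\le1/\pi(f)\le2\beta$. For $\lambda\le\lambda_*$, Jensen's inequality gives $e^{-1}\le\pi(e^{-\lambda f})\le1$, and so $\pi^{c,\lambda I}\le e\pi$. Since $|e^{-t}-1+t|\le t^2/2$ for $t\ge0$,
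$$|\pi^{c,\lambda_*I}(g)|\ge|\pi(ge^{-\lambda_*f})|\ge\frac{\pi(gf)^2}{2\,\pi(f^2)}.$$
Apply (2) between $\lambda=\lambda_*$ and $\lambda=0$. ∎

### A.2 A Congestion Bound

**Lemma 2.** If $\Lambda\succeq0$ has $n$ eigenvalues in $(R^{-2},\beta d)$, then for every $x$,
$$\int_{\|c\|\le R}\pi^{c,\Lambda}(x)\,\pi(dc)\le e^{5/2}\,6^n\,\pi(x).$$

*Proof.* Rotate so that $\Lambda$ is diagonal. Split the coordinates into three blocks:

- $\mathsf S$, with eigenvalues at least $\beta d$;
- $\mathsf M$, with the $n$ intermediate eigenvalues;
- $\mathsf L$, with the remaining eigenvalues, which are at most $R^{-2}$.

Let $k_{\mathsf S}$ be the density of $\xi\sim\mathcal N(0,\Lambda_{\mathsf S}^{-1})$. On the other two blocks, let $k_{\mathsf M}$ and $k_{\mathsf L}$ be the unnormalized factors $e^{-\|\cdot\|_\Lambda^2/2}$. With $k=k_{\mathsf S}k_{\mathsf M}k_{\mathsf L}$,
$$\pi^{c,\Lambda}(x)=\pi(x)\,\frac{k(x-c)}{(k*\pi)(c)}.$$

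By Jensen's inequality and smoothness, $\mathbb E\,\pi(y+\xi)\ge e^{-\beta\mathbb E\|\xi\|^2/2}\pi(y)\ge e^{-1/2}\pi(y)$. Also, $k_{\mathsf L}(y_{\mathsf L}-c_{\mathsf L})\ge e^{-2}$ when $\|y\|,\|c\|\le R$. Put $\sigma(y_{\mathsf S},y_{\mathsf M})=\int\pi(y)1_{\|y\|\le R}\,dy_{\mathsf L}$. For $\|c\|\le R$ we obtain
$$(k*\pi)(c)\ge e^{-5/2}\int k_{\mathsf M}(y_{\mathsf M}-c_{\mathsf M})\,\sigma(c_{\mathsf S},y_{\mathsf M})\,dy_{\mathsf M}.$$

Use $k_{\mathsf L}\le1$ in the numerator and integrate out $c_{\mathsf L}$. Since $k_{\mathsf S}$ has integral one, it remains to show that, for each $c_{\mathsf S}$,
$$\int\frac{k_{\mathsf M}(x_{\mathsf M}-c_{\mathsf M})\,\sigma(c_{\mathsf S},c_{\mathsf M})}{\int k_{\mathsf M}(y_{\mathsf M}-c_{\mathsf M})\,\sigma(c_{\mathsf S},y_{\mathsf M})\,dy_{\mathsf M}}\,dc_{\mathsf M}\le6^n.$$
After a linear change of variables, $k_{\mathsf M}=e^{-\|\cdot\|^2/2}$. Tile $\mathbb R^n$ by unit cubes with a vertex at $x_{\mathsf M}$. On each cube, the denominator is at least $e^{-n/2}$ times the $\sigma$-mass of that cube. The cube therefore contributes at most $e^{n/2}$ times the supremum of $k_{\mathsf M}(x_{\mathsf M}-\cdot)$ on it. The total is at most $\big(2\sqrt e\sum_{j\ge0}e^{-j^2/2}\big)^n\le6^n$. ∎

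### A.3 Proof of Thm. 1

For $\tau\in(0,1]$, let $\Lambda=\lambda(0)\tau^{-2}Q$, $\mu_\tau=\pi^{c,\Lambda}$ and $F=\frac12\|\cdot-c\|^2_\Lambda$. The potential $U=V+F$ satisfies $\nabla^2U\succeq\Lambda/2\succeq\beta\tau^{-2}I$. Hence
$$\langle x-c,\nabla U(x)\rangle\ge\tfrac12\|x-c\|_\Lambda^2+\langle x-c,\nabla V(c)\rangle\ge\tfrac14\|x-c\|^2_\Lambda-\frac{\|\nabla V(c)\|^2}{2\beta}.$$
The left side has $\mu_\tau$-mean $d$. Thus $\mu_\tau(\|\cdot-c\|_\Lambda^2)\le4d+2\|\n abla V(c)\|^2/\beta$, and $\mu_\tau\to\delta_c$ as $\tau\to0$.

The Brascamp–Lieb inequality gives
$$\operatorname{Var}_{\mu_\tau}F\le2\mu_\tau(\|\cdot-c\|^2_\Lambda),\qquad\operatorname{Var}_{\mu_\tau}g\le\tau^2\mathcal E_{\mu_\tau}(g)/\beta.$$
Consequently,
$$\|F\|^2_{-1,\mu_\tau}\le\tau^2\mathcal A_0(c)/4.\tag{3}$$
Since $\frac d{d\tau}\mu_\tau(g)=\frac2\tau\operatorname{Cov}_{\mu_\tau}(F,g)$, we get
$$|g(c)-\pi_0^c(g)|^2\le\mathcal A_0(c)\int_0^1\mathcal E_{\mu_\tau}(g)\,d\tau.$$
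Combining this with (2) by Cauchy–Schwarz,
$$\frac{(g(c)-\pi(g))^2}{\mathcal A(c)+\mathcal A_0(c)}\le\int_0^1\mathcal E_{\mu_\tau}(g)\,d\tau+\int_0^1\mathcal E_{\pi^c_\theta}(g)\,d\theta.$$
Every multiple of $Q$ has at most $n$ eigenvalues in $(R^{-2},\beta d)$. Integrate over $c$, apply Lem. 2, and use $2e^{5/2}<25$. ∎

## B Proof of Thm. 2

We first treat $Q=I$, with $d$ sufficiently large.

### B.1 The Thermometer

Let $K$ be a large universal integer, fixed below. Put
$$D=\lfloor(d-3)/K\rfloor,\qquad J=\lceil4\log_2d\rceil,\qquad \varrho(t)=1+\tfrac12\cos t.$$
Partition the coordinates of $w\in\mathbb R^{d-3}$ into groups $I_0,\dots,I_{K-1}$, each of size at least $D$. Let $\nu$ be the product measure in which a coordinate in $I_a$ has density proportional to
$$\operatorname{sech}(2^{-J-K}t)\prod_{\substack{0\le j\le J\\ j\equiv a\ (\mathrm{mod}\ K)}}\varrho(2^{-j}t).$$
For $0\le j\le J$, let $T_j(w)$ be the average of $\cos(2^{-j}w_i)$ over $i\in I_{j\bmod K}$.

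**Lemma 3.** There are universal $K$ and $\Delta,\gamma_1>0$ such that:

(a) $\nu(T_j\ge\frac14+\Delta\text{ for some }j)\le e^{-\gamma_1D}$.

(b) There is a set $\mathcal W$ with $\nu(\mathcal W)\ge1-e^{-\gamma_1D}$ such that, for every $c$ within distance $\gamma_1\sqrt D$ of $\mathcal W$, every $j$, and every $\lambda\in[4^{-j},4^{1-j}]$,
$$\nu^{c,\lambda I}(T_j\le\tfrac14+2\Delta)\le e^{-\gamma_1D}.$$

*Proof.* **Step 1: one scale.** Write $\langle\cdot\rangle$ for the average over a period, so that $\langle\varrho\cos\rangle=\frac14$. Let $k_s$ be the density of $\mathcal N(0,s)$, and set
$$p_s=k_s*\varrho=1+\tfrac12e^{-s/2}\cos,\qquad\psi_s=\frac{k_s*(\varrho\cos)}{p_s}.$$
Symmetrizing in $t$ and $t'$ gives
$$\langle\varrho\psi_s\rangle-\frac14=\frac12\int_0^{2\pi}\!\!\int_{\mathbb R}k_s(t-t')\varrho(t)\varrho(t')\frac{(\cos t-\cos t')(p_s(t)-p_s(t'))}{p_s(t)p_s(t')}\,dt\,\frac{dt'}{2\pi}>0.$$
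Let $6\Delta$ be the minimum of this quantity over $s\in[\frac14,1]$. On this range, $\psi_s(t)$ and its first derivatives in $s$ and $t$ are bounded.

**Step 2: separation of scales.** Fix $j$, put $N=2^K$, and consider $t=2^{-j}w_i$ for $i\in I_{j\bmod K}$. Its density is proportional to $P(t)\varrho(t)S(t)$. The finer scales form $P$, which is positive, has period $2\pi/N$, and may be normalized to have mean one. The remaining factors form $S$, and $|(\log S)'|\le3/N$.

For $\phi\in W^{1,1}(\mathbb R)$, comparison on each period of $P$ gives
$$\Big|\int(P-1)\phi\Big|\le\frac{2\pi}N\|\phi'\|_1.\tag{4}$$
Apply (4) to $\phi=k_s(\cdot-t_0)\varrho S/S(t_0)$ and to $\phi\cos$, noting that $S(t)/S(t_0)=e^{O(|t-t_0|/N)}$. After tilting by $k_s(\cdot-t_0)$, the mean of $\cos t$ is therefore
$$\psi_s(t_0)+O(1/N),\tag{5}$$
uniformly in $j$, $t_0$ and $s\in[\frac14,1]$.

Next let $\varphi$ be $1$, $\cos$ or $\psi_s$. By (4) and $\|S'\|_1\le3\|S\|_1/N$,
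$$\int P\varrho\varphi S=\int\varrho\varphi S+O(1/N)\int S=\big(\langle\varrho\varphi\rangle+O(1/N)\big)\int S.$$
Thus the untilted mean of $\varphi(t)$ is $\langle\varrho\varphi\rangle+O(1/N)$. Fix $K$ so that this error and the error in (5) are at most $\Delta/2$.

**Step 3: concentration.** Hoeffding's inequality and a union bound over $j$ give (a).

Let $\mathcal W$ be the set of $c$ for which the average of $\psi_s(2^{-j}c_i)$ over $I_{j\bmod K}$ is at least $\frac14+5\Delta$, for all $j$ and all $s\in[\frac14,1]$. Hoeffding's inequality and a net of constant size in $s$ give $\nu(\mathcal W)\ge1-e^{-\Omega(D)}$.

These averages are $O(D^{-1/2})$-Lipschitz in $c$. For small $\gamma_1$, they remain at least $\frac14+4\Delta$ within distance $\gamma_1\sqrt D$ of $\mathcal W$. By (5) with $s=1/(4^j\lambda)$, the mean of $T_j$ under the product measure $\nu^{c,\lambda I}$ is then at least $\frac14+3\Delta$. Hoeffding's inequality gives (b). ∎

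### B.2 The Target and Its Bottleneck

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one below $\frac14+\Delta$ and zero above $\frac14+2\Delta$. Define the switch
$$H(w)=\prod_{j=0}^J\chi(T_j(w)).$$
We have $\|\nabla T_j\|\le2^{-j}D^{-1/2}$ and $\|\nabla^2T_j\|\le4^{-j}/D$. Summing over $j$ gives $\|\nabla H\|\lesssim D^{-1/2}$ and $\|\nabla^2H\|\lesssim1/D$.

Write $x=(\ell y,\ell z,w)$, where $\ell=d^3$, $y\in\mathbb R$ and $z\in\mathbb R^2$. Let $u\in\mathbb R^2$ be the vector $z$ rotated through the angle $d\cdot y$. Fix a smooth even function $\eta$, nonincreasing on $[0,\infty)$, that equals one on $[0,\frac12]$ and zero on $[1,\infty)$. Define
$$b(u)=\eta(u_1)\,\eta(u_2/d),\qquad\pi^\circ=\mathcal N(0,\ell^2I_3)\otimes\nu,\qquad\pi\propto\pi^\circ e^{-hH(w)b(u)},$$
where $h=\epsilon D$ for a small universal $\epsilon\le\min(1,\gamma_1/2)$.

**Smoothness and moments.** Since $|(\log\varrho)''|\le1$, the potential of $\pi^\circ$ is $\frac32$-smooth. On the support of $b$ we have $\|z\|\le2d$. So the first and second derivatives of $b$ in $x$ are $O(d^2/\ell)=O(1/d)$ and $O(d^4/\ell^2)=O(1/d^2)$. It follows that $\|\nabla^2(hHb)\|\lesssim\epsilon$, and $\beta=2$ is valid for small $\epsilon$.

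Under $\pi^\circ$, the vector $u$ is standard Gaussian, so $b=0$ with probability $\Omega(1)$. Hence $\pi\lesssim\pi^\circ$. Each factor of $\nu$ is within a factor $3^{J+1}=d^{O(1)}$ of a hyperbolic secant law of scale $O(d^4)$. Therefore $m\le d^{O(1)}$.

**Proof of (i).** Take the smooth function
$$g=\operatorname{sgn}(u_1)\,(1-\eta(2u_1))\,\eta(\|z\|/d).$$
It has $\|\nabla g\|\lesssim1$, and the symmetry $z\mapsto-z$ gives $\pi(g)=0$. Outside
$$E=\{|u_1|\le\tfrac12\}\cup\{\|z\|\ge d/2\},$$
we have $|g|=1$ and $\nabla g=0$. On $E\cap\{\|z\|<d/2\}$ we have $b=1$. By Lem. 3(a),
$$\pi(E)\lesssim e^{-h}+e^{-\gamma_1D}+e^{-d^2/8}=e^{-\Omega(d)}.$$

### B.3 The Action

The set $\{\|(y,z)\|\le d/2,\ \|w\|_\infty\le d^6,\ w\in\mathcal W\}$ has $\pi$-mass $1-e^{-\Omega(d)}$. Fix $c=(\ell c_y,\ell c_z,c_w)$ within distance $\gamma\sqrt d$ of it, with $\gamma$ small. Then $\|(c_y,c_z)\|\le d$, $\|c\|\le d^{O(1)}$, and Lem. 3(b) applies to $c_w$.

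Fix $\lambda\in(0,4]$, and write $\mu=\pi^{c,\lambda I}$ and $f=\frac12\|\cdot-c\|^2$. By Lem. 1, (ii) follows once we show that
$$\|f\|_{-1,\mu}\le d^{O(1)}.\tag{6}$$

Let $\mu^\circ=(\pi^\circ)^{c,\lambda I}$, so that $\mu=\mu^\circ e^{-hHb}/Z'$ for some $Z'\le1$. The measure $\mu^\circ$ is a product. Each factor is within a factor $d^{O(1)}$ of a log-concave law under which $|x_i-c_i|$ has eighth moment $d^{O(1)}$. Indeed, tilting by a decreasing function of $|x_i-c_i|$ cannot increase that moment.

A log-concave law on $\mathbb R$ with variance $\sigma^2$ satisfies $\|g-\mathbb Eg\|_p\lesssim\sigma\|g'\|_p$ for $1\le p\le2$ (Bobkov, 1999; Bobkov and Houdré, 1997). Comparing densities in each coordinate and then telescoping over coordinates gives
$$\|g-\mu^\circ(g)\|_{L^p(\mu^\circ)}\le d^{O(1)}\|\nabla g\|_{L^p(\mu^\circ)}\quad(1\le p\le2),\qquad\|f\|_{L^4(\mu^\circ)}\le d^{O(1)}.\tag{7}$$

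**Case 1: $\lambda\ge4^{-J}$, where the wall is off.** By Lem. 3(b), $\mu^\circ(H>0)\le e^{-2h}$. So $\mu\le2\mu^\circ$ and $\mu^\circ(e^{2hHb})\le2$. Hölder's inequality gives
$$\|\nabla g\|_{L^{4/3}(\mu^\circ)}\le\|e^{-hHb/2}\nabla g\|_{L^2(\mu^\circ)}\|e^{hHb/2}\|_{L^4(\mu^\circ)}\le2\sqrt{\mathcal E_\mu(g)}.$$
Moreover,
$$|\operatorname{Cov}_\mu(f,g)|\le\|f-\mu(f)\|_{L^4(\mu)}\,\|g-\mu^\circ(g)\|_{L^{4/3}(\mu)}.$$
Now (7) with $p=4/3$ proves (6).

**Case 2: $\lambda<4^{-J}$, where almost no mass crosses.** Here $\lambda\ell^2\le d^{-2}$. Under $\mu^\circ$, the vector $(y,z)$ is Gaussian, with mean of norm at most $1/d$ and covariance $(1+\lambda\ell^2)^{-1}I$. On $\{\|z\|\le2d\}$, the density of $z$ is within a constant factor of the standard Gaussian density. Define the two sides
$$\Omega_\pm=\{0<\pm u_1<d,\ |u_2|<d\},$$
and let $\Omega_0$ be the complement of their union. Since $b=0$ for $|u_1|\ge1$,
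$$Z'\gtrsim1,\qquad\mu(\Omega_\pm)\gtrsim1,\qquad\mu(\Omega_0)\lesssim e^{-d^2/4}.$$

*Each side is well connected.* Use the coordinates $(y,u,w)$. Their Jacobian is constant, and on $\Omega_+$ gradients in these coordinates are at most $d^{O(1)}$ times gradients in $x$. On $\Omega_+$, the density of $\mu$ is within a constant factor of
$$\mu^\circ_y(y)\,\mu^\circ_w(w)\,e^{-\|u\|^2/2}\,e^{-hH(w)b(u)}.$$
On $\Omega'=\Omega_+\cap\{u_1>1\}$, this is a product of one-dimensional laws with Poincaré constants $d^{O(1)}$. Thus every test function $g$ has a constant $a$ with $\int_{\Omega'}(g-a)^2d\mu\le d^{O(1)}\mathcal E_\mu(g)$.

If $0<u_1\le1$, increasing $u_1$ by at most one lowers the density by at most a constant factor, because $b$ is nonincreasing in $u_1\ge0$. Comparing $g$ with its unit shift in $u_1$ gives
$$\int_{\Omega_+}(g-a)^2d\mu\lesssim\int_{\Omega'}(g-a)^2d\mu+\int_{\Omega_+}|\partial_{u_1}g|^2d\mu\le d^{O(1)}\mathcal E_\mu(g).$$
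The same argument applies to $\Omega_-$. Hence
$$f_1:=\sum_\pm1_{\Omega_\pm}\big(f-\mu(f\mid\Omega_\pm)\big)\quad\text{satisfies}\quad\|f_1\|_{-1,\mu}\le d^{O(1)}.\tag{8}$$

*The remainder is negligible.* Put $\bar f=f-\mu(f)$ and $f_2=\bar f-f_1$. By (7) and Hölder's inequality, $\|\bar f1_{\Omega_0}\|_{L^2(\mu)}\le d^{O(1)}e^{-d^2/16}$. Since $\mu(\bar f)=0$, the same bound holds for $|\mu(\bar f1_{\Omega_+})+\mu(\bar f1_{\Omega_-})|$.

To bound the difference of these two terms, fix $(z,w)$ and consider
$$\Psi(y)=(1_{\Omega_+}-1_{\Omega_-})\,e^{-hHb}.$$
This function is bounded by one and has period $2\pi/d$. Shifting $y$ by half a period replaces $u$ by $-u$ and reverses the sign of $\Psi$. So its Fourier series contains only the frequencies $jd$ with $j\ne0$.

For $p=0,1,2$, the Fourier transform of $y^p\mu_y^\circ(y)$ at $jd$ is $O((jd)^2e^{-j^2d^2/4})$. The function $\bar f$ is quadratic in $y$, and its coefficients have $L^1(\mu^\circ)$ norm $d^{O(1)}$. Summing over $j$ gives
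$$|\mu(\bar f1_{\Omega_+})-\mu(\bar f1_{\Omega_-})|=\frac{|\mu^\circ(\bar f\Psi)|}{Z'}\le d^{O(1)}e^{-d^2/4}.$$

The function $f_2$ equals $\mu(\bar f\mid\Omega_\pm)$ on $\Omega_\pm$ and $\bar f$ on $\Omega_0$. Therefore $\|f_2\|_{L^2(\mu)}\le d^{O(1)}e^{-d^2/16}$. Since $0\le hHb\le h\le d$, (7) and comparison of densities show that $\mu$ has Poincaré constant at most $e^dd^{O(1)}$. Hence $\|f_2\|_{-1,\mu}\le1$ for large $d$. Together with (8), this proves (6).

### B.4 General Shapes

Rotate so that $Q$ is diagonal. Let $\mathsf M$ index $n$ eigenvalues within ratio $\kappa$, let $q$ be the largest of them, and set $B=(Q_{\mathsf M}/q)^{1/2}$. Then $\kappa^{-1/2}I\preceq B\preceq I$. With $V_n$ the potential constructed above in dimension $n$, define
$$V(x)=V_n(Bx_{\mathsf M})+\tfrac12\|x_{\mathsf M^c}\|^2 .$$
This potential is $2$-smooth and has $m^2\le\kappa d^{O(1)}$. Composing the earlier test function with $B$ proves (i).

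For (ii), take centers for which $Bc_{\mathsf M}$ is as in App. B.3 and $\|c_{\mathsf M^c}\|\le2d$. The curve is a product, and we bound the speed of each factor with respect to $\log\lambda$.

- The block $\mathsf M$ is the image under $B^{-1}$ of the spherical curve with parameter $\lambda q$. Use (6) for $\lambda q\le4$ and (3) for $\lambda q\ge4$, where $\mathcal A_0\le n^{O(1)}$ because $\nabla V_n(0)=0$. The speed is at most $\sqrt\kappa\,n^{O(1)}\min(\lambda q,1)$.
- Any other coordinate has law $\mathcal N\big(\frac{tc_i}{1+t},\frac1{1+t}\big)$ with $t=\lambda Q_{ii}$. Its speed is at most $(1+|c_i|)\min(t,1)$.

The total is at most $\sqrt\kappa\,d^{O(1)}\min(\lambda\|Q\|,1)$. Choose the schedule defined by
$$1+\lambda(\theta)\|Q\|=(1+4\|Q\|)^{1-\theta}.$$
The speed in $\theta$ is then at most $\sqrt\kappa\,d^{O(1)}\log(1+4\|Q\|)$, which proves (ii). ∎

## C Proof of Thm. 3

Put $\lambda_-=\delta/m^2$ and $\lambda_+=\beta d^2/\delta^2$, so that $\kappa=\lambda_+/\lambda_-$. Let $G_i(c)=\pi(g\mid x_{\le i}=c_{\le i})$. Then $G_0=\pi(g)$ and $G_d=g$. Throughout, $c\sim\pi$.

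**Lemma 4.** Let $\Lambda$ be diagonal, with its first $i$ entries at least $\lambda_+$ and the others at most $\lambda_-$. Then
$$\mathbb E\,|\pi^{c,\Lambda}(g)-G_i(c)|\le e\sqrt{\mathcal E_\pi(g)/\beta}+4\delta\operatorname{osc}g .$$

*Proof.* Given $c$, draw $Y\sim\pi(\cdot\mid x_{\le i}=c_{\le i})$, so that marginally $Y\sim\pi$. Let $\xi\sim\mathcal N(0,\Lambda_{\le i}^{-1})$ be independent and supported on the first $i$ coordinates. It satisfies $\mathbb E\|\xi\|^2\le\delta^2/(\beta d)$.

Given $c$, the measure $\pi^{c,\Lambda}$ is obtained by reweighting the law of $Y+\xi$ by
$$\rho=\frac{\pi(Y+\xi)}{\pi(Y)}\,e^{-\|Y-c\|_\Lambda^2/2}$$
and normalizing. The total variation distance between the two laws is thus at most $\mathbb E[\,|\rho-1|\mid c\,]$. Using $\|\pi(\cdot+\xi)-\pi\|_1\le\|\xi\|\,\pi(\|\nabla V\|)$ and (1),
$$\mathbb E|\rho-1|\le\mathbb E\|\xi\|\cdot\pi(\|\nabla V\|)+\tfrac12\lambda_-\mathbb E\|Y-c\|^2\le2\delta .$$

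It remains to remove $\xi$. By Markov's inequality, the event $\|\nabla V(Y)\|\|\xi\|+\beta\|\xi\|^2/2\le1$ fails with probability at most $2\delta$. On this event, $\pi(Y)\le e\,\pi(Y+t\xi)$ for $t\in[0,1]$. Integrating $\nabla g$ along the segment gives
$$\mathbb E|g(Y+\xi)-g(Y)|\le e\,\mathbb E\|\xi\|\cdot\pi(\|\nabla g\|)+2\delta\operatorname{osc}g .$$
Since $\mathbb E[g(Y)\mid c]=G_i(c)$, the lemma follows. ∎

Now fix $i$ and consider the curve with shape $Q_i$ for $\lambda\in[\lambda_-/\kappa,\lambda_-]$. Every schedule covers this interval, because $\lambda_-\le\beta$ by (1). On it, the first $i-1$ entries of $\lambda Q_i$ are at least $\lambda_+$ and the last $d-i$ are at most $\lambda_-$. The $i$-th entry runs from $\lambda_-$ to $\lambda_+$.

Lem. 2 therefore applies throughout the interval, with $R^2=1/\lambda_-$ and $n\le1$. The event $\{\|c\|\le R,\ \mathcal A(c)\le A\}$ has probability at least $1-2\delta$. By (2),
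$$\mathbb E\,\big|\pi^{c,\lambda_-Q_i}(g)-\pi^{c,\lambda_-Q_i/\kappa}(g)\big|\le\sqrt{6e^{5/2}A\,\mathcal E_\pi(g)}+2\delta\operatorname{osc}g .$$
Lem. 4 compares these two endpoints with $G_i$ and $G_{i-1}$, respectively. Hence
$$\mathbb E|G_i-G_{i-1}|\le9\big(\sqrt A+\beta^{-1/2}\big)\sqrt{\mathcal E_\pi(g)}+10\delta\operatorname{osc}g .$$
Summing over $i=1,\dots,d$ completes the proof. ∎
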